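# Direct Tokenisation over Excerpts of Any Long Text is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing hardness proofs for tokenisation design the strings to be tokenised, leaving open whether the problem becomes easy on other kinds of text. We show that *every* sufficiently long text contains hard instances of direct tokenisation: a reduction only needs to choose substrings, their multiplicities, and a vocabulary budget. Consequently, let $\mathcal F$ be any infinite language which is closed under substrings and in which strings of each length can be generated efficiently. On datasets drawn from $\mathcal F$, minimising compressed length is NP-hard, and it admits no constant-factor approximation unless $\mathsf{NP}=\mathsf{ZPP}$. For some absolute $\varepsilon>0$, it admits no $(\log N)^\varepsilon$-approximation on datasets of length $N$, unless NP has zero-error quasi-polynomial-time algorithms. Even for unary strings, the best published bound we know of is APX-hardness. Our results are close to the limit of what holds for all texts: finite languages are trivial, and unary datasets can be approximated within $O(\log N)$ in quasi-polynomial time.

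## 1 Introduction

A tokeniser splits character-strings into tokens from a vocabulary, and a common goal is to choose the vocabulary so that a dataset needs few tokens. This problem is NP-complete over unbounded alphabets (Kozma and Voderholzer, 2024; Whittington et al., 2025; Lim et al., 2025). Kastreva et al. (2026a) showed that large alphabets are not to blame: tokenisation is APX-hard on binary strings, and its direct variant is NP-complete on unary ones.

These bounds have since been strengthened. On binary datasets of length $N$, direct tokenisation is NP-hard to approximate within $N^{1-\varepsilon}$ (Kastreva et al., 2026b; Ion et al., 2026; Bastan et al., 2026), and bottom-up tokenisation is similarly hard (Baliga et al., 2026; Kastreva et al., 2026b). On unary datasets, the merge-based variants are strongly NP-complete (Baliga et al., 2026; Ion et al., 2026), and direct tokenisation is APX-hard (Kastreva et al., 2026b). All these proofs, however, write their own strings, using long runs of one character or specially designed codewords. Kastreva et al. (2026b) list the distance between such strings and natural text as a limitation, and call for data-specific guarantees.

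In this paper, we ask how far the restriction of Kastreva et al. (2026a) can be pushed. Bounding the alphabet is one way of imposing a property that passes from strings to their substrings. There are many others, such as avoiding a list of patterns, containing no string three times in a row, or occurring in a given text. Does any of them make tokenisation easy?

For direct tokenisation, essentially only finiteness does. Our reductions receive an arbitrary long text as part of their input, and output datasets of its substrings. With them, we prove that on every text:

1. direct tokenisation is NP-hard, as is optimal pair encoding (Theorem 1);
2. direct tokenisation is hard to approximate within any constant under randomised polynomial-time reductions, and within $(\log N)^{\varepsilon}$ under randomised quasi-polynomial-time reductions (Theorem 4 and Corollary 1).

The second result rests on a win-win argument. A long text contains either many nested repetitions or a window with few repetitions, and we give a different reduction for each case. The result does not improve the factor known for unrestricted binary strings. Its strength is that the text is arbitrary, and for this level of generality a polylogarithmic factor is the right order of magnitude (§5.6). In spirit, it is an analogue for strings of the theorem of Lewis and Yannakakis (1980) on hereditary graph properties.

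## 2 Tokenisation

We follow the set-up of Kastreva et al. (2026a). Let $\Sigma$ be a finite alphabet. A **dataset** $\mathcal D$ is an explicitly written multiset of non-empty strings over $\Sigma$, with total length $N$. A **vocabulary** with budget $K$ is a set $\mathcal S$ of non-empty strings, called **tokens**, which consists of $\Sigma$ and at most $K$ further strings. (Unused tokens can be added if exactly $K$ are required.) A **segmentation** of a string writes it as a concatenation of tokens.

### 2.1 The Objective Function and its Optimisation

The **compressed length** $\mathfrak G(\mathcal S,\mathcal D)$ is the total number of tokens used when every string of $\mathcal D$ is given a shortest segmentation. It is computable in polynomial time. **Direct tokenisation** asks for

$$\mathrm{OPT}(\mathcal D,K)=\min_{\mathcal S\text{ with budget }K}\mathfrak G(\mathcal S,\mathcal D).$$

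Its decision version asks whether $\mathrm{OPT}(\mathcal D,K)\le\delta$, and a **$\rho$-approximation** returns a vocabulary with $\mathfrak G(\mathcal S,\mathcal D)\le\rho\,\mathrm{OPT}(\mathcal D,K)$. In **optimal pair encoding** (OPE), the vocabulary must be built by merges: every token outside $\Sigma$ must be the concatenation of two other tokens.

### 2.2 A Note on Randomised Reductions

One of our reductions is randomised. It always maps satisfiable formulas to instances with $\mathrm{OPT}\le\delta$, and it maps unsatisfiable formulas to instances with $\mathrm{OPT}>\rho\delta$ with probability at least $1/2$. If such a reduction and a $\rho$-approximation both run in polynomial time, then 3SAT is in $\mathsf{coRP}$. By self-reducibility, this gives $\mathsf{NP}=\mathsf{ZPP}$. The same reasoning applies to quasi-polynomial time.

## 3 Tokenisation over Hereditary Languages

A **text** is any string $\mathbf w$, and its **excerpts** are its non-empty substrings. Positions run from $0$ to $|\mathbf w|$, and $\mathbf w[p,q)$ is the excerpt which starts at $p$ and ends at $q$. Occurrences of a string are allowed to overlap.

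**Definition 1.** A language $\mathcal F\subseteq\Sigma^*$ is **hereditary** if it contains all excerpts of its members. It is **constructive** if, for every $L$, a member of length $L$ can be computed in time polynomial in $L$. The **$\mathcal F$-tokenisation problem** is tokenisation restricted to datasets whose strings all lie in $\mathcal F$.

The choices $\mathcal F=\{0,1\}^*$ and $\mathcal F=\{a\}^*$ give binary and unary tokenisation. Other constructive hereditary languages include the cube-free binary strings, the substrings of the Fibonacci word, and the substrings of the decimal expansion of $\pi$.

**Fact 1.** *If $\mathcal F$ is finite, direct $\mathcal F$-tokenisation is solvable in polynomial time.*

*Proof.* Only substrings of members of $\mathcal F$ are useful tokens, so there are constantly many vocabularies to try. ∎

## 4 Tokenisation is Hard to Decide on Every Text

We start with a deterministic reduction from vertex cover. It borrows two ideas from the unary reduction of Kastreva et al. (2026a): encoding indices by their powers, and setting the threshold so that only dataset strings can be tokens. Its gadget resembles the one Kortsarz (2001) uses for 2-spanners.

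**Reduction 1.** Consider a graph $(V,E)$ and a budget $\psi\le|V|$. Let $n=|V|+|E|$, and let $\mathbf w$ be any text of length $19n^3$. Number the vertices $1,\dots,|V|$ and the edges $|V|+1,\dots,n$. For $0\le i\le n$, set $y_i=i+(2n+1)i^2$. Give each vertex $v$ the position $p_v=4y_v+2$, and each edge $e$ the position $p_e=4y_e+3$. We build three sets of strings, with the multiplicities shown:

$$\begin{aligned}
\mathcal D_1&=\{\text{excerpts whose length is 2 or a multiple of 4}\}\cup\{\mathbf w[p_v,p_e)\mid e\in E,\ v\in e\}&&\times3\\
\mathcal D_2&=\{\mathbf w[0,p_v)\mid v\in V\}&&\times2\\
\mathcal D_3&=\{\mathbf w[0,p_e)\mid e\in E\}&&\times1
\end{aligned}$$

These form the dataset $\mathcal D$. Writing $|\mathcal D_1|$ for the number of distinct strings in $\mathcal D_1$, set $K=|\mathcal D_1|+\psi$ and $\delta=3|\mathcal D_1|+4|V|+2|E|-2\psi$.

**Theorem 1.** *For every text $\mathbf w$ of length $19n^3$, the graph has a vertex cover of size at most $\psi$ if and only if $\mathrm{OPT}(\mathcal D,K)\le\delta$. The same holds for optimal pair encoding.*

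*Proof sketch.* The full proof is in App. A.

**Forward step.** Take $\mathcal D_1$ as tokens, along with $\mathbf w[0,p_v)$ for each $v$ in the cover. Every edge's string then splits into two tokens at a covering vertex.

**Backward step.** The threshold forces the tokens to be $\mathcal D_1$ and $\psi$ strings of $\mathcal D_2$. Lengths alone then show that an edge's string can only split into two tokens if one of its endpoints was chosen. ∎

## 5 Direct Tokenisation is Hard to Approximate on Every Text

We now turn to approximation. We recall two source problems (§5.1), split all texts into two kinds (§5.2), and give a reduction for each kind (§5.3 and §5.4).

### 5.1 Label Cover and Set Cover

A **label cover** instance is a bipartite graph $(V,E)$ together with a map $\pi_e\colon[R]\to[R]$ for each edge $e=(u,v)$, where $u$ is the left endpoint. A labelling $V\to[R]$ satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$.

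**Fact 2** (Arora et al., 1998; Feige, 1998; Raz, 1998). *Given a 3SAT formula of size $n$ and an integer $q\ge2$, one can build in time $n^{O(\log q)}$ a label cover instance on a $\Delta$-regular graph, with $q\le\Delta\le q^{O(1)}$ and $2\le R\le q^{O(1)}$, such that the following holds. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, every labelling satisfies at most $|E|/q$ edges.*

This is the $\Theta(\log q)$-fold parallel repetition of the clause–variable game for 3SAT-5. That game is first made 15-regular, without changing its value, by taking three copies of each clause and five of each variable.

**Fact 3** (Bellare et al., 1993). *Given a 3SAT formula, one can build in polynomial time an integer $k$ and a set system, in which each element lies in some set, such that the following holds. If the formula is satisfiable, at most $k$ sets suffice to cover all elements. Otherwise, more than $3k$ sets are needed.*

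### 5.2 Every Long Text Contains a Tower or a Sparse Window

**Definition 2.** A **$(t,Q)$-tower** in $\mathbf w$ is a list of sets $A_1,\dots,A_t$, each holding $Q$ non-empty strings of distinct lengths, such that $\mathbf a_1\cdots\mathbf a_r$ is an excerpt of $\mathbf w$ whenever $\mathbf a_i\in A_{j_i}$ and $j_1>\dots>j_r$. We call $j$ the **level** of $A_j$.

A **$(G,Q)$-sparse window** is an excerpt of length $G\ell$, for some integer $\ell\ge1$, in which no string of length $\ell$ occurs more than $Q$ times.

The next lemma nests repetitions, much as one does when finding Zimin words (Zimin, 1982).

**Lemma 1.** *In every text $\mathbf w$ of length $G^t$, one can find in polynomial time either a $(t,Q)$-tower or a $(G,Q)$-sparse window.*

*Proof.* Let $\mathbf u_t=\mathbf w$. For $j=t,\dots,1$, let $\mathbf u_{j-1}$ be a string of length $G^{j-1}$ which occurs more than $Q$ times in $\mathbf u_j$. If there is none, then $\mathbf u_j$ is a sparse window.

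Otherwise, let $\mathbf p_0=\mathbf u_0$, and let $\mathbf p_j$ be the suffix of $\mathbf u_j$ starting at the first occurrence of $\mathbf p_{j-1}$. As $\mathbf p_{j-1}$ is a suffix of $\mathbf u_{j-1}$, it occurs more than $Q$ times in $\mathbf p_j$, once as a prefix. Let $A_j$ hold $Q$ non-empty strings $\mathbf a$ such that $\mathbf a\,\mathbf p_{j-1}$ is a prefix of $\mathbf p_j$.

We show by induction on $r$ that $\mathbf a_1\cdots\mathbf a_r$ is a prefix of $\mathbf p_{j_1}$. This is clear for $r=1$. For $r>1$, the string $\mathbf a_2\cdots\mathbf a_r$ is a prefix of $\mathbf p_{j_2}$, and hence of $\mathbf p_{j_1-1}$. The claim then follows from the definition of $A_{j_1}$. ∎

### 5.3 Tokenisation over a Tower is Hard to Approximate

We write the dataset as a list of **patterns**, which are strings of **placeholders**, and then fill the placeholders with random strings from the tower. Each edge receives a long chain of placeholders. Some part of the dataset must spell this chain out piece by piece, and doing so is only cheap where both endpoints have spent a token on consistent labels.

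**Reduction 2.** Let $\rho\ge2$ be an integer and $h=8\rho$. Apply Fact 2 with $q=2^{13}h^2$, and set $m=10hR$.

*Placeholders.* Each edge $e$ has its own placeholders $z_{e,1},\dots,z_{e,m}$, as well as $a_{e,i}$ and $b_{e,i}$ for $1\le i<R$. Let $\nu=(m+2R-2)|E|$ be their total number. Write $Z_e=z_{e,1}\cdots z_{e,m}$, let $a_{e,0}$ and $b_{e,R}$ be empty, and define

$$\langle i,j\rangle_e=a_{e,i}\,Z_e\,b_{e,j}\qquad(0\le i<R,\ 1\le j\le R).$$

*Links.* For each edge $e=(u,v)$, arrange the labels of $u$ in places $1,\dots,R$ so that each fibre $\pi_e^{-1}(\beta)$ is consecutive. If $\alpha$ is in place $p$, the **link** of $(u,\alpha)$ at $e$ is $\langle p-1,p\rangle_e$. If $\pi_e^{-1}(\beta)$ is non-empty and fills places $i+1,\dots,j$, the link of $(v,\beta)$ at $e$ is $\langle i,j\rangle_e$. From now on, a **label** means such a pair of a vertex and an element of $[R]$.

*Patterns.* Greedily colour the edges with $2\Delta$ colours, so that edges sharing a vertex differ. The list consists of:

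| Patterns | Multiplicity |
|---|---|
| each single placeholder $z_{e,i}$ | $1$ |
| each link | $1$ |
| each **guard** $\langle i,i\rangle_e$, for $1\le i<R$ | $h$ |
| for each label that has a link, its **label pattern**: all its links, concatenated in decreasing order of edge colour | $h$ |

Entries of the list are kept separate even if they coincide, and $M$ denotes their number. Set $K=\nu+|V|$ and $\delta=4m|E|$.

*Filling.* Let $t=2\Delta(m+2)$, and let $Q$ be the least power of two with

$$Q\ge2\,\big(M(K+1)+1\big)^{hm\Delta/4}.\tag{1}$$

Consider a $(t,Q)$-tower in $\mathbf w$. Give each colour $m+2$ consecutive levels, with higher colours getting higher levels. Within the levels of the colour of $e$, put all $a_{e,i}$ on the highest, $z_{e,1},\dots,z_{e,m}$ on the next $m$ in decreasing order, and all $b_{e,i}$ on the lowest. Replace each placeholder, independently, by a uniformly random string from its level. The filled patterns form $\mathcal D$.

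Levels strictly decrease along every pattern, so $\mathcal D$ consists of excerpts of $\mathbf w$.

**Theorem 2.** *In Reduction 2, if the formula is satisfiable, then $\mathrm{OPT}(\mathcal D,K)\le\delta$. Otherwise, $\mathrm{OPT}(\mathcal D,K)>\rho\delta$ with probability at least $1/2$.*

*Proof sketch.*

**Forward step.** The full proof is in App. B. We spend one token per placeholder, attaching $Z_e$ to some of them, and one token per chosen label. Only the links of chosen labels then need to spell out $Z_e$.

**Backward step.** The full proof is in App. C. Because lengths are random, the usage counts of the tokens must satisfy almost all linear relations among the patterns. The few exceptions give short lists of labels, which are inconsistent on most edges. On those edges, the $z_{e,i}$ can only be built from frequently used tokens, and they need too many of them. ∎

### 5.4 Tokenisation over a Sparse Window is Hard to Approximate

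Let $\mathbf w'$ be a $(G,Q)$-sparse window of length $G\ell$. A long token nearly determines where in $\mathbf w'$ it is used. Ion et al. (2026) obtain such a property by designing a synchronising code. We cannot design the text, so we instead choose positions that are hard to confuse.

For a multiple $s$ of $\ell$, the **$s$-block** of a position $p$ is $\lfloor p/s\rfloor$. A string is **$s$-long** if its length is at least $2s$. For $r\ge1$, the graph $\Gamma(s,r)$ joins blocks $i$ and $j$ if:

- $|i-j|\le2r$; or
- some $s$-long string has two occurrences in $\mathbf w'$ which start in $i$ and $j$, or two which end in $i$ and $j$.

The distance between two positions is the distance between their blocks. Blocks or positions are **far** if their distance exceeds $7$.

**Reduction 3.** Let $\rho\ge2$ be an integer, and apply Fact 3. An **incidence** is a pair $d=(S,e)$ of a set and one of its elements. Let $I$ be the number of incidences, and let $g$ be one plus the number of sets and elements. Define

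$$\eta=\rho(I+1),\qquad\mu=2I(9Q\eta)^7,\qquad W=3g\mu,\qquad\delta=(I+1)W,\qquad H=\rho\delta=\eta W,$$

$$G=g\mu(9QH)^7\big(g(9QH)^9+\mu\big).\tag{2}$$

Consider a $(G,Q)$-sparse window $\mathbf w'$ of length $G\ell$, and set $\lambda=g\mu(9QH)^7\ell$. We make three choices, which App. D shows to be possible.

1. Choose $g$ **gadgets**, each made of $\mu$ consecutive $\lambda$-blocks, so that blocks of different gadgets are far in $\Gamma(\lambda,H)$. From left to right, assign them to a source, to the sets, and to the elements.
2. For each incidence $d=(S,e)$, choose one block in the gadget of $S$ and one in the gadget of $e$, so that these $2I$ blocks are pairwise far in $\Gamma(\lambda,\eta)$.
3. Choose a position, called a **marker**, in every block of every gadget, so that all markers are pairwise far in $\Gamma(\ell,H)$.

Let $y_d<x_d$ be the markers in the two blocks chosen for $d$. The dataset $\mathcal D$ consists of:

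| Strings | Multiplicity |
|---|---|
| each **piece**, between consecutive markers of a gadget | $1$ |
| each **incidence string** $\mathbf w'[y_d,x_d)$ | $W$ |
| for each element $e$, its **element string**, from the source's last marker to the last marker of $e$'s gadget | $1$ |

Finally, set $K=g(\mu-1)+I+k$.

**Theorem 3.** *In Reduction 3, if the formula is satisfiable, then $\mathrm{OPT}(\mathcal D,K)\le\delta$. Otherwise, $\mathrm{OPT}(\mathcal D,K)>\rho\delta$.*

*Proof sketch.* The full proof is in App. E.

**Forward step.** Take all pieces and incidence strings as tokens, plus one token from the source to each set in the cover.

**Backward step.** The pieces use up $g(\mu-1)$ tokens. All but $3k$ of the $\lambda$-long tokens must each serve one incidence string, and the remaining ones name a cover. ∎

### 5.5 Combining the Two Reductions

**Theorem 4.** *There are an absolute constant $c$ and a randomised algorithm with the following property. Given a 3SAT formula of size $n\ge2$, an integer $\rho\ge2$, and any text $\mathbf w$ of length $n^{\rho^c}$, it outputs in time polynomial in $|\mathbf w|$ a dataset $\mathcal D$ of excerpts of $\mathbf w$ and integers $K,\delta$ such that:*

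- *if the formula is satisfiable, then $\mathrm{OPT}(\mathcal D,K)\le\delta$;*
- *otherwise, $\mathrm{OPT}(\mathcal D,K)>\rho\delta$ with probability at least $1/2$.*

*Proof.* Compute $t$ and $Q$ as in Reduction 2, and then $G$ from (2). None of these depends on the text, and $G$ does not depend on $\ell$. We have $t\le\rho^{O(1)}$, and $M,K\le n^{O(\log\rho)}$. By (1), $Q\le n^{\rho^{O(1)}}$, and by (2), $G\le(nQ\rho)^{O(1)}$. Hence $G^t\le n^{\rho^c}$ for a suitable integer $c$. Apply Lemma 1 to the prefix of $\mathbf w$ of length $G^t$. Use Theorem 2 if it finds a tower, and Theorem 3 if it finds a sparse window. ∎

**Corollary 1.** *There is an absolute $\varepsilon>0$ such that, for every constructive hereditary language $\mathcal F$:*

1. *the direct and OPE $\mathcal F$-tokenisation decision problems are NP-hard;*
2. *direct $\mathcal F$-tokenisation has no polynomial-time constant-factor approximation, unless $\mathsf{NP}=\mathsf{ZPP}$;*
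3. *it has no quasi-polynomial-time $(\log N)^\varepsilon$-approximation, unless $\mathsf{NP}\subseteq\mathsf{ZPTIME}(n^{\mathrm{polylog}\,n})$.*

*Item 2 holds for every infinite hereditary $\mathcal F$, constructive or not, if its exception is replaced by $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*Proof.* Take $\mathbf w\in\mathcal F$. Item 1 is Theorem 1, and item 2 is Theorem 4 with $\rho$ constant. For item 3, take $\rho=\lceil\log n\rceil$. Then $\log N=O(\rho^{c+1})$, so $(\log N)^{1/(c+2)}\le\rho$ for large $n$. Finally, an infinite hereditary language has members of every length. Supplying one as advice, and removing the randomness by Adleman's argument, gives the last claim. ∎

If the text has no frequent long repetitions, we can skip Lemma 1 and obtain a polynomial factor deterministically.

**Corollary 2.** *There is an absolute $\varepsilon>0$ with the following property. Let $\mathcal F$ be hereditary. Suppose that, for every large $L$, one can compute in time polynomial in $L$ a member of length $L$ in which no string of length $\lceil L^\varepsilon\rceil$ occurs more than $L^\varepsilon$ times. Then direct $\mathcal F$-tokenisation is NP-hard to approximate within $N^\varepsilon$.*

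*Proof.* Run Reduction 3 with $Q=\rho=\ell=n$. Then $G\ell$ and $N$ are at most $n^{c'}$ for an absolute integer $c'$. Take $\varepsilon=1/c'$ and $L=n^{c'}$. The prefix of length $G\ell$ of the given member is a sparse window, and $N^\varepsilon\le\rho$. ∎

### 5.6 A Factor that Holds for Every Text is (at Most) Logarithmic

Positional notation shows that Corollary 1 cannot be pushed much further.

**Fact 4.** *For every integer $t\ge1$, unary direct tokenisation can be approximated within $t(N+1)^{1/t}$ in time $N^{O(t)}$.*

*Proof.* If $K<t$, try all vocabularies. Otherwise, let $\beta=\lceil(N+1)^{1/t}\rceil$, and take the tokens of lengths $\beta,\beta^2,\dots,\beta^{t-1}$. Every string then needs at most $t(\beta-1)$ tokens, and it needs at least one under any vocabulary. ∎

Taking $t$ constant gives an $N^\gamma$-approximation in polynomial time, for any $\gamma>0$ and large $N$. Corollary 2 thus fails for $\mathcal F=\{a\}^*$, unless $\mathsf P=\mathsf{NP}$. Taking $t=\lceil\log_2(N+1)\rceil$ gives an $O(\log N)$-approximation in quasi-polynomial time. The exponent in item 3 of Corollary 1 therefore cannot exceed $1$, unless the inclusion stated there holds.

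## 6 Conclusion and Limitations

We showed that the hardness of direct tokenisation survives every infinite hereditary restriction on the dataset's strings, under the complexity assumptions of Corollary 1. A constant-factor guarantee must therefore use something else, such as the strings' lengths, their frequencies, or the budget.

Our results have several limitations. The text is arbitrary, but the excerpts, their multiplicities and the budget are chosen adversarially, and the excerpts are much longer than words. We thus make no claim that the corpora used in practice are hard. Theorem 4 is randomised, and we do not know whether it can be made deterministic. The exponent in Corollary 1 is small, and we did not try to optimise it. Finally, we prove only NP-hardness for optimal pair encoding, and nothing for bottom-up tokenisation. Whether bottom-up tokenisation is also hard on every text remains open.

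## A Proof of Theorem 1

All positions lie in the text, since $4y_n+3\le19n^3$. By their lengths, the strings in $\mathcal D_2$ and $\mathcal D_3$ differ from each other and from those in $\mathcal D_1$. No dataset string is a single character.

**Forward step.** Extend a vertex cover to a set $C$ of exactly $\psi$ vertices, and take the vocabulary $\Sigma\cup\mathcal D_1\cup\{\mathbf w[0,p_v)\mid v\in C\}$.

Every string of $\mathcal D_1\cup\mathcal D_2$ is the concatenation of two strings from $\Sigma\cup\mathcal D_1$. Indeed, lengths $2$ and $4$ split into halves. Any other length is a positive multiple of $4$ plus $1$, $2$ or $4$. The vocabulary is thus valid for OPE, and each string of $\mathcal D_2$ needs at most two tokens.

If $v\in C$ covers $e$, then $\mathbf w[0,p_e)=\mathbf w[0,p_v)\,\mathbf w[p_v,p_e)$. The compressed length is therefore at most $3|\mathcal D_1|+2(2|V|-\psi)+2|E|=\delta$.

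**Backward step.** Let $\mathcal S$ be any vocabulary with budget $K$ and $\mathfrak G(\mathcal S,\mathcal D)\le\delta$. A dataset string which is not a token needs at least two tokens. Any $K$ distinct strings have total multiplicity at most $3|\mathcal D_1|+2\psi$, so

$$\mathfrak G(\mathcal S,\mathcal D)\ge2\big(3|\mathcal D_1|+2|V|+|E|\big)-\big(3|\mathcal D_1|+2\psi\big)=\delta.$$

Equality must hold. So $\mathcal S$ consists of $\Sigma$, $\mathcal D_1$, and the strings $\mathbf w[0,p_v)$ for a set $C$ of $\psi$ vertices. Moreover, every string of $\mathcal D_3$ takes exactly two tokens.

Fix an edge $e$. Its string has length $3$ modulo $4$, while tokens have lengths $0$, $1$ or $2$ modulo $4$. Hence one of its tokens has length $4y_v+2$ with $v\in C\cup\{0\}$. The other has length $1$, or length $4(y_{e'}-y_{v'})+1$ with $v'\in e'$.

The first case gives $y_e=y_v$, which is impossible. The second gives $y_e+y_{v'}=y_{e'}+y_v$. Reducing modulo $2n+1$ shows that $e+v'=e'+v$, and then $e^2+v'^2=e'^2+v^2$. So $\{e,v'\}=\{e',v\}$. As $e\ne v$, we get $e=e'$ and $v=v'$. Thus $v\in C$ covers $e$. ∎

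## B Proof of Forward Step of Theorem 2

Fix a labelling which satisfies every edge, and call its labels **chosen**. For an edge $e$, let $p$ be the place of the chosen label of its left endpoint. We take the fillings of the following as tokens:

- $z_{e,1},\dots,z_{e,m}$;
- $a_{e,i}$ and $Z_eb_{e,i}$, for $1\le i<p$;
- $a_{e,i}Z_e$ and $b_{e,i}$, for $p\le i<R$.

Over all edges, these are at most $\nu$ tokens. We add the $|V|$ patterns of the chosen labels, which meets the budget.

Consider $\langle i,j\rangle_e$ with $i\le j$, omitting empty placeholders.

- If $j<p$, it splits into $a_{e,i}$ and $Z_eb_{e,j}$.
- If $i\ge p$, it splits into $a_{e,i}Z_e$ and $b_{e,j}$.
- If $i<p\le j$, it splits into $a_{e,i},z_{e,1},\dots,z_{e,m},b_{e,j}$, which are at most $m+2$ tokens.

No guard falls in the third case. Since $e$ is satisfied, the links which do are exactly those of its two chosen labels. A chosen label's pattern is a single token, so every label pattern needs at most two tokens per link.

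An edge has at most $2R$ links. It thus contributes at most $m$ tokens through the $z_{e,i}$, $2m+4R$ through links, $2hR$ through guards, and $4hR$ through label patterns. The sum is at most $3m+10hR=4m$, so the compressed length is at most $\delta$. ∎

## C Proof of Backward Step of Theorem 2

Assume the formula is unsatisfiable. We write $C=\rho\delta=hm|E|/2$, and note that $|V|=2|E|/\Delta$. All linear algebra is over $\mathbb Q$.

Let $B$ be the $M\times\nu$ matrix which counts each placeholder in each pattern. It has full column rank. Indeed, the rows of the $z_{e,i}$ are unit vectors, and the rows $\langle0,1\rangle_e,\langle1,1\rangle_e,\langle1,2\rangle_e,\dots$ introduce $b_{e,1},a_{e,1},b_{e,2},\dots$ one at a time. If $x\in\mathbb Q^\nu$ lists the lengths of the placeholders' fillings, then $Bx$ lists the lengths of the dataset strings.

Let $e=(u,v)$ be an edge. Counting placeholders shows that the rows of $B$ satisfy three kinds of relation.

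- **(R1)** A label pattern is the sum of its links.
- **(R2)** If $\langle i,j\rangle_e$ is the link of $(v,\beta)$, then $\langle i,j\rangle_e+\sum_{i<p<j}\langle p,p\rangle_e=\sum_{i<p\le j}\langle p-1,p\rangle_e$. The right-hand side lists the links at $e$ of the labels $(u,\alpha)$ with $\pi_e(\alpha)=\beta$.
- **(R3)** $\sum_{i=1}^m z_{e,i}+\sum_{0<p<R}\langle p,p\rangle_e=\sum_{p=1}^R\langle p-1,p\rangle_e$.

The entries of every vector in the column space $\operatorname{col}B$ satisfy the same relations. We proceed in four steps.

**Step ①.** *With probability at least $1/2$, every $U\in\mathbb N^{M\times(K+1)}$ with entry sum at most $C$ and $Bx\in\operatorname{col}U$ satisfies*

$$\dim(\operatorname{col}U\cap\operatorname{col}B)>\nu-|V|.\tag{3}$$

*Proof.* We use a counting argument, in the spirit of Erdős and Newman (1977). Fix a matrix $U$ which violates (3). Since $B$ is injective, $\{x'\mid Bx'\in\operatorname{col}U\}$ is a subspace of dimension at most $\nu-|V|$. On this subspace, some $\nu-|V|$ coordinates determine the others. The coordinates of $x$ are independent, and each is uniform on $Q$ values. So $x$ lies in the subspace with probability at most $Q^{-|V|}$.

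There are at most $(M(K+1)+1)^C$ matrices with entry sum at most $C$, and $C=|V|\,hm\Delta/4$. By (1), the union bound is at most $2^{-|V|}$. ∎

Assume this event occurs, and suppose for contradiction that some vocabulary has compressed length at most $C$. Fix a shortest segmentation of each filled pattern. Let $U$ count how often each token is used in each pattern, with one column shared by all single characters and unused columns set to zero. Multiplying $U$ by the vector of token lengths gives $Bx$, so (3) holds.

The **load** of a column is the sum of its entries, weighted by the patterns' multiplicities. The loads add up to the compressed length. Call a column **rare** if its load is below $h$, and **frequent** otherwise. A rare column has fewer than $h$ non-zero entries, and it vanishes on all guards and label patterns.

**Step ②.** *There is a set $X$ of at most $2h|V|$ rows, containing no guard or label pattern, such that every rare column satisfies each relation which involves no row of $X$.*

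*Proof.* By (3), the image of $\operatorname{col}U$ in $\mathbb Q^M/\operatorname{col}B$ has dimension at most

$$(K+1)-(\nu-|V|+1)=2|V|.$$

We can thus choose at most $2|V|$ rare columns which span all rare columns modulo $\operatorname{col}B$. Let $X$ be the union of their supports. Outside $X$, every rare column agrees with a vector of $\operatorname{col}B$. ∎

Call a label **marked** if one of its links is in $X$. Call an edge $e=(u,v)$ **clean** if both of the following hold:

- none of its links and none of its rows $z_{e,i}$ is in $X$;
- there is no $\alpha$ for which $(u,\alpha)$ and $(v,\pi_e(\alpha))$ are both marked.

**Step ③.** *At least $5|E|/8$ edges are clean.*

*Proof.* At most $|X|\le4h|E|/\Delta\le|E|/8$ edges violate the first condition.

For the second, we use the usual list-decoding argument for label cover (see, e.g., Kortsarz, 2001). Each link belongs to one label, so at most $2h|V|$ labels are marked. Hence at most $|V|/16$ vertices have more than $32h$ marked labels, and they touch at most $\Delta|V|/16=|E|/8$ edges.

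Give every vertex a uniformly random marked label, or an arbitrary label if it has none. Each remaining edge which violates the second condition is then satisfied with probability at least $(32h)^{-2}$. By Fact 2, there are at most $(32h)^2|E|/q=|E|/8$ such edges. ∎

**Step ④.** *More than $m|E|/2$ columns are frequent.*

*Proof.* Let $y$ be a rare column, and recall that its entries are non-negative. If a label is unmarked, then $y$ satisfies (R1) for it and vanishes on its label pattern. So $y$ vanishes on all links of unmarked labels.

Let $e=(u,v)$ be clean, so that $y$ satisfies (R2) and (R3) for $e$. Take any $\alpha$. If $(u,\alpha)$ is unmarked, then $y$ vanishes on its link at $e$. Otherwise, $(v,\pi_e(\alpha))$ is unmarked. The left-hand side of (R2) for this label is then zero, so $y$ again vanishes on the link of $(u,\alpha)$ at $e$. The right-hand side of (R3) is therefore zero, and $y$ vanishes on every $z_{e,i}$.

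Now project onto the rows $z_{e,i}$ of clean edges, of which there are at least $5m|E|/8$. These rows of $B$ are distinct unit vectors, so $\operatorname{col}B$ projects onto the whole space. By (3), the projection of $\operatorname{col}U$ has dimension greater than $5m|E|/8-|V|\ge m|E|/2$. Rare columns project to zero, so frequent columns span this projection. ∎

Each frequent column has load at least $h$. The compressed length thus exceeds $hm|E|/2=C$, a contradiction. ∎

## D Proof that Reduction 3 is Well Defined

**Lemma 2.** *In $\Gamma(s,r)$, at most $(9Qr)^j$ blocks lie within distance $j$ of any block.*

*Proof.* An occurrence of an $s$-long string which starts in block $i$ contains the excerpt $\mathbf w'[(i+1)s,(i+2)s)$. As $s\ge\ell$, this excerpt occurs at most $Q$ times. Any other occurrence of the long string starts between $1$ and $s$ positions before one of these occurrences, which leaves at most $2Q$ blocks.

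Likewise, an occurrence which ends in block $i$ contains $\mathbf w'[(i-1)s,is)$, which leaves at most $2Q$ blocks for the ends of other occurrences. Counting $i$ itself, at most $4Q+4r+1\le9Qr$ blocks lie within distance $1$ of $i$. ∎

All three choices in Reduction 3 can now be made greedily, in polynomial time.

1. The window has $g(9QH)^9+\mu$ complete $\lambda$-blocks. Among the first $g(9QH)^9$, Lemma 2 lets us pick $g$ at pairwise distance greater than $9$ in $\Gamma(\lambda,H)$. Start a gadget at each. Since $\mu\le2H$, every block of a gadget is within distance $1$ of its first block. Blocks of different gadgets are therefore far.
2. Each chosen block rules out at most $(9Q\eta)^7$ blocks. A gadget has $2I(9Q\eta)^7$ blocks, so one is always available.
3. Each marker rules out at most $(9QH)^7$ of the $\ell$-blocks. A $\lambda$-block contains $g\mu(9QH)^7$ of them, so one is always available.

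## E Proof of Theorem 3

**Forward step.** Take as tokens all pieces and all incidence strings. For each set $S$ in a cover of size at most $k$, add the excerpt from the source's last marker to the first marker of $S$'s gadget.

Let $S$ cover $e$, and write $d=(S,e)$. The element string of $e$ splits into the token leading to $S$, the pieces up to $y_d$, the incidence string of $d$, and the pieces after $x_d$. These are at most $2\mu$ tokens. The compressed length is thus at most $g\mu+WI+2g\mu=\delta$.

**Backward step.** We first record how tokens locate themselves. Fix a graph $\Gamma(s,r)$, and write *long* for $s$-long. A long token **leaves** a position $x$ if one of its occurrences in $\mathbf w'$ starts within distance $3$ of $x$. It **enters** $x$ if one of its occurrences ends within distance $3$ of $x$.

**Lemma 3.** *Let $y<x$ be far positions, and fix a segmentation of $\mathbf w'[y,x)$ into at most $r$ tokens.*

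1. *No long token leaves two far positions, and none enters two far positions.*
2. *The segmentation contains a long token. Its first long token $\sigma$ leaves $y$, and its last long token $\tau$ enters $x$.*
3. *Consider any segmentation of any excerpt of $\mathbf w'$ into at most $r$ tokens. If $\tau$ appears in it, the next long token (if any) leaves $x$. If $\sigma$ appears in it, the previous long token (if any) enters $y$.*

*Proof.* Any two occurrences of a long token start within distance $1$ of each other, and likewise for their ends. Item 1 follows, since $3+1+3=7$.

A run of at most $r$ tokens which are not long has length below $2sr$, so its two ends are within distance $1$. Hence a long token exists, $\sigma$ starts within distance $1$ of $y$, and $\tau$ ends within distance $1$ of $x$. This gives item 2.

For item 3, the next long token starts within distance $1$ of the end of an occurrence of $\tau$. That end is within distance $1$ of the end of $\tau$'s occurrence in the fixed segmentation, which is within distance $1$ of $x$. The claim for $\sigma$ is symmetric. ∎

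Suppose that a vocabulary with budget $K$ has compressed length at most $\rho\delta=H$, and fix shortest segmentations. Every dataset string takes at most $H$ tokens, and every incidence string takes at most $H/W=\eta$. We build a cover with at most $3k$ sets in three steps. By Fact 3, the formula is then satisfiable.

**Step ①.** *At most $I+k$ tokens are $\lambda$-long.*

*Proof.* Apply Lemma 3 in $\Gamma(\ell,H)$. Each piece uses an $\ell$-long token which leaves its left marker. Markers are pairwise far, so these $g(\mu-1)$ tokens are distinct. They are not single characters. They are also not $\lambda$-long, because a piece joins markers in consecutive $\lambda$-blocks and so is shorter than $2\lambda$. The budget leaves room for at most $I+k$ other tokens. ∎

From now on, *long* means $\lambda$-long. Let $\sigma_d$ and $\tau_d$ be the first and last long tokens in the segmentation of the incidence string of $d$. Call $d$ **split** if this segmentation uses long tokens at least twice. If $d$ is not split, call the token $\sigma_d=\tau_d$ **regular**. All other long tokens are **irregular**.

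**Step ②.** *At most $3k$ tokens are irregular.*

*Proof.* Apply Lemma 3 in $\Gamma(\lambda,\eta)$, where the $2I$ positions $y_d,x_d$ are pairwise far. Each $\sigma_d$ exists and leaves $y_d$, so the $\sigma_d$ are distinct and none of them leaves any $x_{d'}$. The $\tau_d$ are distinct as well. By Step ①, at most $k$ long tokens are not of the form $\sigma_d$, and at most $k$ are not of the form $\tau_d$.

In particular, at most $k$ split incidences $d$ have $\sigma_d\ne\tau_{d'}$ for every $d'$. For any other split incidence $d$, we have $\sigma_d=\tau_{d'}$ for some $d'$. By item 3, its second long token leaves $x_{d'}$. This token is thus not of the form $\sigma_{d''}$. It also determines $d'$, hence $\sigma_d$, and hence $d$. So there are at most $k$ such incidences.

In total, at most $2k$ incidences are split, and at least $I-2k$ tokens are regular. At most $(I+k)-(I-2k)=3k$ long tokens remain. ∎

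**Step ③.** *At most $3k$ sets suffice to cover all elements.*

*Proof.* Apply Lemma 3 in $\Gamma(\lambda,H)$, which is allowed for incidence strings too, since $\eta\le H$. Say that a token enters or leaves a gadget if it enters or leaves one of its markers. By item 1, a long token enters at most one gadget and leaves at most one. The regular token of an incidence $(S,e)$ leaves the gadget of $S$ and enters the gadget of $e$.

For each irregular token which enters a set's gadget, select that set. For each irregular token which enters an element's gadget, select any set containing that element. By Step ②, we select at most $3k$ sets.

Fix an element $e$, and let $\tau$ be the last long token in its element string. This token enters the gadget of $e$. If it is irregular, then $e$ is covered.

Otherwise, $\tau=\sigma_d$ for an incidence $d=(S,e)$ with this same element $e$. Then $\tau$ leaves the gadget of $S$, whereas the first long token of the element string leaves the source. Some long token therefore precedes $\tau$, and by item 3 the closest one enters $y_d$. That token is irregular, because regular tokens only enter elements' gadgets. Hence $S$ was selected, and $e$ is covered. ∎
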